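# THE INTERIOR MAPPING THEOREM OF FABIAN AND PREISS WITHOUT RENORMING

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give an elementary proof of the theorem of Fabian and Preiss: a mapping with a closed graph between reflexive Banach spaces is locally surjective if it is approximated well enough, in every direction, by a bounded convex set of uniformly open operators. The covering constant is the original one, and superreflexivity is not needed. No renorming theorem is used. The only tools are Ekeland's principle, the Hahn–Banach theorem and weak compactness.

**Key words:** Interior mapping theorem, reflexive Banach space, Ekeland's principle, sublinear function.

**Classification:** 58C15, 47J07, 49J53

---

**1. Introduction.** By a theorem of Graves [12], a $C^1$ mapping between Banach spaces covers a neighbourhood of $Fx_0$ as soon as its derivative at $x_0$ is onto. In finite dimensions, Clarke [4] and Pourciau [17] replaced the derivative by a convex set of matrices.

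**Theorem 1.** Let $F$ be a Lipschitz mapping from a neighbourhood of $x_0\in R^n$ into $R^k$. If every matrix in Clarke's generalized Jacobian $\partial F(x_0)$ has rank $k$, then $Fx_0$ is interior to the range of $F$.

After results of Fabian [8] and Ursescu (see [9]) in Hilbert spaces, Fabian and Preiss [9, Theorem 2] extended this to reflexive spaces. We prove their theorem in the following form. Spaces are regarded as real, and $B$, $\mathring B$ denote closed and open balls.

**Theorem 2.** Let $X$, $Y$ be reflexive Banach spaces, let $F:D(F)\subset X\to Y$ have a closed graph, and let $x_0\in D(F)$, $r>0$, $\varrho>0$, $\beta\ge0$. Suppose that a bounded convex set $\mathcal M\subset\mathcal L(X,Y)$ has the following two properties.

For all $x\in B(x_0,r)\cap D(F)$ and $h\in X$ there are $\varepsilon\in(0,1]$ and $L\in\mathcal M$ such that $x-\varepsilon h\in D(F)$ and
$$\|F(x-\varepsilon h)-Fx+\varepsilon Lh\|\le\varepsilon\beta\|h\|. \tag{1}$$

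For all $L\in\mathcal M$ and $y\in Y$ there is $x\in X$ with
$$Lx=y\quad\text{and}\quad\|y\|\ge(\beta+\varrho)\|x\|. \tag{2}$$

Then $\mathring B(Fx_0,\varrho r)\subset F(B(x_0,r)\cap D(F))$.

In [9] one assumes either that $F$ is continuous with a closed domain, or that $F$ has a closed graph and $Y$ is superreflexive. The graph is closed in both cases, so both are covered.

The proof in [9] decreases $\|y-Fx\|$ step by step, by means of a version of Caristi's principle. Such a step need not be available if the norm is not smooth (see Remark 2). The space $Y$ is therefore renormed, using Troyanski's theorem in the first case, Enflo's theorem in the second, and a density theorem for the resulting norms. These quoted results are by far the deepest part of that proof.

Related theorems were derived from Ekeland's principle by Dien [5], and from Ioffe's regularity criterion by Cibulka, Fabian and Ioffe [3] and by Cibulka and Fabian [2]. For mappings with a closed graph there is also the coderivative criterion in Asplund spaces [15, Section 4.1], which rests on Fréchet subdifferential calculus and, behind it, on separable reduction. We therefore claim no priority for dropping superreflexivity. Our contribution is the proof: we know of no earlier one that avoids both renorming and that calculus.

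The idea is to let $F$ itself supply a substitute for the norm. If $y$ is not attained, we construct a sublinear function $p$ along which descent is almost impossible near *every* point where $p>0$. We may then choose the point at which to work. So $p$ need not be smooth: it is enough that it be almost affine on one ball.

Section 2 carries this out and gives a scalar test for surjectivity (Proposition 1). In Section 3, two short lemmas verify its hypotheses.

Several ingredients are borrowed. Almost maximal difference quotients are a familiar device in the differentiability theory of Lipschitz functions; see [11], [10], [14]. Lemma 2 is an approximate form of the classical fact that reflexive spaces are Asplund [16], and its proof adapts the nested-set arguments used for generic continuity of set-valued mappings; cf. [1]. Lemma 3 is Clarke's separation argument [4], as used in [9]. The metric taken from the graph is standard [6], [9], [13]. All the lemmas are proved below.

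**2. Ekeland's principle and a scalar test for surjectivity.** We recall the principle [7] together with its usual proof.

**Lemma 1.** Let $(Z,d)$ be a complete metric space, let $f:Z\to[0,+\infty)$ be continuous, and let $\lambda>0$, $z\in Z$. Then there is $\bar z\in Z$ such that
$$f(\bar z)+\lambda d(\bar z,z)\le f(z)\qquad\text{and}\qquad f(\bar z)\le f(x)+\lambda d(x,\bar z)\ \text{ for all }x\in Z.$$

**Proof.** The set $S(w)=\{x: f(x)+\lambda d(x,w)\le f(w)\}$ is closed and contains $w$, and $x\in S(w)$ implies $S(x)\subset S(w)$. Put $z_1=z$ and choose $z_{n+1}\in S(z_n)$ with $f(z_{n+1})\le\inf_{S(z_n)}f+1/n$. Then $S(z_{n+1})\subset B(z_{n+1},1/(\lambda n))$, so the sets $S(z_n)$ decrease to a single point $\bar z$. Thus $\bar z\in S(z)$ and $S(\bar z)=\{\bar z\}$. ∎

Say that a Banach space $Y$ has *property (A)* if, for every convex Lipschitz $p:Y\to R$, every nonempty open $U\subset Y$ and every $\eta>0$, there are an open ball $V\subset U$ and $y^*\in Y^*$ such that
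$$p(w)-p(v)\ge\langle y^*,w-v\rangle-\eta\|w-v\|\quad\text{for all }w\in Y \tag{3}$$
holds at each $v\in V$. Lemma 2 will show that reflexive spaces have this property.

**Proposition 1.** Let $(Z,d)$ be a complete metric space, let $Y$ have property (A), and let $F:Z\to Y$ be Lipschitz with a constant $C>0$. Let $x_0\in Z$, $r>0$, $\varrho>0$. Suppose that for every $x\in\mathring B(x_0,r)$ and every $0\ne y^*\in Y^*$ there are points $x'\ne x$, arbitrarily close to $x$, with
$$\langle y^*,Fx'-Fx\rangle\ge\varrho\|y^*\|\,d(x',x). \tag{4}$$
Then $\mathring B(Fx_0,\varrho r)\subset F(\mathring B(x_0,r))$.

**Proof.** Let $y\in\mathring B(Fx_0,\varrho r)$. Fix $\sigma\in(0,\varrho)$ with $\|y-Fx_0\|<\sigma r$, and then $\eta\in(0,\frac12)$ with
$$\sigma+\eta<\varrho(1-2\eta)-C\eta. \tag{5}$$
Lemma 1, applied to $x\mapsto\|y-Fx\|$ with $\lambda=\sigma$ and $z=x_0$, gives $x_1$ such that $m=\|y-Fx_1\|$ satisfies
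$$m+\sigma d(x_1,x_0)<\sigma r,\qquad m\le\|y-Fx\|+\sigma d(x,x_1)\ \text{ for all }x\in Z. \tag{6}$$
It suffices to show that $m=0$. Assume that $m>0$.

*The function $p$.* For $u,v\in Y$ put
$$g(u)=\min\Big\{m,\ \inf_{x\in Z}\big(\|u-Fx\|+\sigma d(x,x_1)\big)\Big\},\qquad p(v)=\sup_{u\in Y,\ t>0}\frac{g(u+tv)-g(u)}{t}.$$
As $g$ is bounded and $1$-Lipschitz, $0\le p(v)\le\|v\|$. Rescaling $t$ shows that $p$ is positively homogeneous, and splitting $g(u+tv+tw)-g(u)$ at $u+tv$ shows that it is subadditive. So $p$ is convex and $1$-Lipschitz.

We have $g(Fx_1)=0$ and, by (6), $g(y)=m$. Hence the open set $U=\{v:p(v)>(1-\eta)\|v\|\}$ contains $y-Fx_1$. Property (A) gives $y^*$ and a ball $V=\mathring B(e,C\delta)\subset U$ on which (3) holds. Since $p(e)>0$, we may decrease $\delta>0$ so that
$$\sigma\delta<p(e)-\eta\delta. \tag{7}$$
Taking $v=e$ and $w=0$ in (3), we get $\langle y^*,e\rangle\ge p(e)-\eta\|e\|>(1-2\eta)\|e\|$. Thus $\|y^*\|>1-2\eta$.

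*Descent from $e$ is almost impossible.* Choose $u\in Y$ and $t>0$ with $g(u)+t(p(e)-\eta\delta)<g(u+te)$. By (7), $g(u)<m$, so $g(u)$ equals the infimum in its definition. Hence some $x_2\in Z$ satisfies
$$\|u-Fx_2\|+\sigma d(x_2,x_1)+t(p(e)-\eta\delta)<g(u+te)\le m. \tag{8}$$
For $x\in Z$ put
$$v(x)=e-\frac{Fx-Fx_2}{t},\qquad f(x)=t\,p(v(x)).$$
Since $u+te=(u+Fx-Fx_2)+tv(x)$, the definitions of $p$ and $g$ give
$$g(u+te)\le g(u+Fx-Fx_2)+f(x)\le\|u-Fx_2\|+\sigma d(x,x_1)+f(x).$$
Comparing this with (8), and noting that $f(x_2)=tp(e)$, we obtain
$$f(x_2)<f(x)+\sigma d(x,x_2)+t\eta\delta\quad\text{for all }x\in Z. \tag{9}$$

*The contradiction.* Apply Lemma 1 to $f$ with $\lambda=\sigma+\eta$ and $z=x_2$, and call the resulting point $x_3$. The first inequality of the lemma and (9) give $d(x_3,x_2)<t\delta$. Therefore $v(x_3)\in V$. Moreover, by (7) and (8),
$$\sigma d(x_3,x_1)<\sigma d(x_2,x_1)+t\sigma\delta<m,$$
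and so $d(x_3,x_0)<r$ by (6).

We can thus choose $x'\ne x_3$ satisfying (4) with $x=x_3$, so close to $x_3$ that $v(x')\in V$. The second inequality of Lemma 1, followed by (3) with $v=v(x')$ and $w=v(x_3)$, yields
$$\begin{aligned}(\sigma+\eta)\,d(x',x_3)&\ge f(x_3)-f(x')\\&\ge\langle y^*,Fx'-Fx_3\rangle-\eta\|Fx'-Fx_3\|\\&\ge\big(\varrho(1-2\eta)-C\eta\big)\,d(x',x_3).\end{aligned}$$
This contradicts (5). ∎

**3. Two lemmas on reflexive spaces and the proof of Theorem 2.** The reflexivity of $Y$ is used only in Lemma 2, and that of $X$ only in Lemma 3.

**Lemma 2.** Every reflexive Banach space $Y$ has property (A).

**Proof.** Let $p$, $U$, $\eta$ be given, and let $A(y^*)$ be the closed set of all $v$ satisfying (3). Assume that no $A(y^*)$ contains a ball lying in $U$. Then removing finitely many of these sets from a nonempty open subset of $U$ leaves a nonempty open set.

We construct closed balls $U\supset V_1\supset V_2\supset\dots$ with positive radii tending to $0$. Given $V_n$, let $v_n$ be its centre, let $v_n^*$ be a subgradient of $p$ at $v_n$, and let $N_n$ be a finite $\eta/2$-net of the compact set $\operatorname{co}\{v_1^*,\dots,v_n^*\}$. Choose $V_{n+1}\subset V_n$ disjoint from $A(y^*)$ for all $y^*\in N_n$.

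The centres converge to a point $v\in\bigcap V_n$. The sequence $(v_n^*)$ is bounded by the Lipschitz constant of $p$, so by reflexivity it has a weak cluster point $v^*$. From $p(w)-p(v_n)\ge\langle v_n^*,w-v_n\rangle$ we get
$$p(w)-p(v)\ge\langle v^*,w-v\rangle\quad\text{for all }w\in Y.$$
Closed convex sets are weakly closed, so $v^*$ lies in the norm closure of $\operatorname{co}\{v_1^*,v_2^*,\dots\}$. Hence $\|v^*-y^*\|\le\eta$ for some $n$ and some $y^*\in N_n$. But then $v\in A(y^*)\cap V_{n+1}$, a contradiction. ∎

**Lemma 3.** Let $X$ be reflexive, and let $\mathcal M\subset\mathcal L(X,Y)$ be a nonempty convex set with property (2). For every $0\ne y^*\in Y^*$ there is $h\in X$, $\|h\|=1$, such that
$$\langle y^*,Lh\rangle\ge(\beta+\varrho)\|y^*\|\quad\text{for all }L\in\mathcal M.$$

**Proof.** For $L$, $y$, $x$ as in (2) we have
$$\langle y^*,y\rangle=\langle L^*y^*,x\rangle\le\|L^*y^*\|\,\|y\|/(\beta+\varrho).$$
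So the convex set $\{L^*y^*:L\in\mathcal M\}$ misses the open ball $\mathring B(0,(\beta+\varrho)\|y^*\|)$ of $X^*$. Separate the two sets by a functional of norm one on $X^*$. By reflexivity, this functional is the required $h\in X$. ∎

**Proof of Theorem 2.** The set $\mathcal M$ is nonempty by the hypothesis at $x_0$. Put $C=1+\beta+\sup\{\|L\|:L\in\mathcal M\}$ and equip $Z=D(F)$ with the metric
$$d(x,x')=\max\{\|x-x'\|,\ \|Fx-Fx'\|/C\}.$$
Then $F$ is $C$-Lipschitz on $Z$, and $Z$ is complete because the graph is closed. The $d$-ball of radius $r$ about $x_0$ lies in $B(x_0,r)\cap D(F)$. By Proposition 1 and Lemma 2, it remains to check (4).

Let $x\in B(x_0,r)\cap D(F)$, $0\ne y^*\in Y^*$ and $\tau>0$, and take $h$ from Lemma 3. Applying (1) to the vector $-\tau h$, we find $s\in(0,\tau]$ and $L\in\mathcal M$ such that $x'=x+sh\in D(F)$ and
$$\|Fx'-Fx-sLh\|\le s\beta.$$
Hence $\|Fx'-Fx\|\le Cs$, so that $d(x',x)=s\le\tau$, and
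$$\langle y^*,Fx'-Fx\rangle\ge s\langle y^*,Lh\rangle-s\beta\|y^*\|\ge\varrho\|y^*\|\,d(x',x).$$
As $\tau$ was arbitrary, the proof is complete. ∎

**Remark 1.** If the norm of $Y$ is Fréchet differentiable off the origin, the proof of Proposition 1 can stop at (6): one applies (4) at $x_1$ to the derivative of the norm at $y-Fx_1$. Thus the rest of that proof, together with Lemma 2, is exactly what replaces the renorming theorems.

**Remark 2.** The renorming cannot simply be deleted from the argument of [9], even in the plane. Let $X=Y=R^2$ with the maximum norm, let $J$ be the rotation through a right angle, and let $\mathcal M=\{I+sJ:|s|\le1\}$. This is a compact convex set of invertible operators, so (2) holds with $\beta=0$ and some $\varrho>0$. For any $h$, the vectors $(I+J)h$ and $(I-J)h$ are orthogonal, so they do not both lie in the open positive quadrant. Hence, for $y=(1,1)$, no $h$ satisfies $\|y-Lh\|<\|y\|$ for all $L\in\mathcal M$.
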